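\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\boldsymbol{C}}

\begin{document}

\noindent{\LARGE A Short Proof That Local PCA Resolves Intersections}

\medskip
\noindent Claude. Autonomous unpublished manuscript

\bigskip
\noindent
Arias-Castro, Lerman and Zhang gave a guarantee that two clustering algorithms based on local principal component analysis (PCA) separate a noisy sample drawn from two intersecting surfaces. We give a short, self-contained proof, with the same range of parameters and the same probability bound. The main observation is that a local covariance matrix always leans toward the tangent space of the surface on which it is centered. The original argument tacitly assumes that the surfaces intersect cleanly. We show that the statement is false without some condition of this kind, and we prove it for every pair of surfaces for which it is true.

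\section{Introduction}
\label{sec:intro}

In multi-manifold clustering, one observes points scattered near several surfaces and wants to know which surface each point came from. When two surfaces cross, a graph that joins nearby points merges them. A natural remedy is to estimate the orientation of the data around each point by local PCA, and to join nearby points only when their orientations agree.

\citet*{ALZ}, henceforth ALZ, analyze two algorithms of this type. One compares local covariance matrices, and the other compares projections onto their leading eigenvectors. Theorem~1 of ALZ says that, with high probability, neither algorithm confuses the clusters except near the intersection.\footnote{Numbered references to ALZ, and all comments on their statement and proof, concern the arXiv text of January 2013. We have not examined the proofs in the journal version of 2017.} Its proof rests on twenty-two lemmas. The difficulty comes from neighborhoods that contain points of both clusters. These do not estimate either tangent space, and they might form a bridge between the clusters.

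We prove the theorem from six short lemmas. A single estimate of the local covariance matrices accounts for curvature, noise and sampling error together. The rest follows from three observations.

\begin{itemize}
\item Let $P$ and $P'$ project onto the two tangent spaces near a crossing. Up to a small error, the inner product of a local covariance matrix with $P-P'$ is nonnegative on the first surface and nonpositive on the second, and it is bounded away from zero where the surfaces have moved apart. So the covariance cannot be nearly constant over a neighborhood that meets both clusters.
\item Up to a small error, every local covariance matrix dominates a fixed multiple of the projection onto its own tangent space. So whenever PCA finds the right dimension, it finds approximately the right subspace.
\item Close to any point of one surface, there is a point of that surface at a comparable distance from the other one. So the points whose neighborhoods avoid the other cluster form a fine net of the whole surface, and such a net is connected.
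\end{itemize}

One hypothesis needs attention. To pass from ``close to both surfaces'' to ``close to the intersection'', ALZ use that the tangent space of the intersection is the intersection of the tangent spaces. This holds for curves and for hypersurfaces, but it does not follow from their stated assumptions in general, and two spheres in $\R^4$ contradict the literal statement. We identify exactly which pairs of surfaces have to be excluded.

Section~\ref{sec:algo} reviews earlier work and describes the algorithms. Section~\ref{sec:math} gives the model and the results, and Section~\ref{sec:discussion} compares our argument with the original one. The proofs are in Section~\ref{sec:proofs}.

\section{The methodology}
\label{sec:algo}

\subsection{Some precedents}

Clustering with local PCA goes back at least to \citet{KGB} and \citet{GZSXN}, and \citet{ACL} gave a guarantee for intersecting curves with a different method. After ALZ, \citet{WSL} analyzed a related algorithm for geodesic submanifolds of a Riemannian manifold, and \citet{DMM} studied the stability of clustering with covariance fields. \citet{GHL}, \citet{CLN} and \citet{CL} obtained guarantees for graphs built from angles or simplices. These papers treat other algorithms, and we know of no proof of the theorem of ALZ besides that of its authors.

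We take from ALZ the overall plan, which is to show that the first algorithm discards all mixed neighborhoods and that the second never joins points with different estimated dimensions. The formula for the covariance of two flat discs is also theirs. Our Lemma~\ref{lem:sep} is a version of their Lemma~18, with the same ingredients in a direct argument. Bounds of that type, and the notion of a clean or non-tangential intersection, are familiar from the study of alternating projections \citep{AC,KLT}. Comparing a surface with its tangent disc is the usual way to analyze local PCA \citep{AL,LON}, and bracketing a function between two envelopes is a standard device for empirical processes. Most of our proof only requires distinct tangent spaces at common points, which is the hypothesis that \citet{T} uses for immersed manifolds.

\subsection{The algorithms}

The input consists of points $x_1,\dots,x_n\in\R^D$ and positive parameters $r,\eps,\eta$. We write $\|\cdot\|$ for the Euclidean and operator norms. Call $j$ a \emph{neighbor} of $i$ if $\|x_j-x_i\|\le r$, and let $\bC_i$ be the sample covariance matrix of the neighbors of $i$. The following are Algorithms~2 and~3 of ALZ.

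\begin{alg}[Comparing covariances]\label{alg:cov}
Join $i$ and $j$ if $\|x_i-x_j\|\le\eps$ and $\|\bC_i-\bC_j\|\le\eta r^2$. Remove, simultaneously, every $i$ that has a neighbor $j$ with $\|\bC_i-\bC_j\|>\eta r^2$. The groups are the connected components of what remains. Finally, add each removed point to the group of the nearest survivor, breaking ties by smallest index.
\end{alg}

\begin{alg}[Comparing projections]\label{alg:proj}
Let $Q_i$ be the orthogonal projection onto the span of the eigenvectors of $\bC_i$ with eigenvalue larger than $\sqrt\eta\,\|\bC_i\|$. Join $i$ and $j$ if $\|x_i-x_j\|\le\eps$ and $\|Q_i-Q_j\|\le\eta$. The groups are the connected components of this graph.
\end{alg}

\section{Mathematical Analysis}
\label{sec:math}

\subsection{Generative model}
\label{sec:model}

Let $S_1,S_2\subset\R^D$ be connected, compact $C^2$ submanifolds without boundary, both of dimension $d\ge1$, with $M:=S_1\cap S_2\ne\emptyset$. Let $T_k(s)$ be the tangent space of $S_k$ at $s$, regarded as a linear subspace. The surfaces \emph{intersect at a positive angle} if there is $\theta>0$ such that, for every $m\in M$, the spaces $T_1(m)$ and $T_2(m)$ are distinct and their smallest nonzero principal angle is at least $\theta$.

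The data are
\[
x_i=s_i+z_i,\qquad \|z_i\|\le\tau,
\]
where $s_1,\dots,s_n$ are independent and uniform on $S_1\cup S_2$. Nothing else is assumed about the noise. The clusters are $I_k=\{i:s_i\in S_k\}$ for $k=1,2$.

A vector is \emph{tangent to $M$ at $m$} if it is a limit of vectors $b_\nu(m_\nu-m)$ with $b_\nu>0$, $m_\nu\in M$ and $m_\nu\to m$. We call the intersection \emph{clean} if, for every $m\in M$, all vectors of $T_1(m)\cap T_2(m)$ are tangent to $M$ at $m$. This is the property that ALZ use without comment in the proof of their Lemma~18. It is built into the angle conditions of \citet{GHL} and \citet{CL}. We need it only to obtain a constant $L$ such that
\begin{equation}\label{sep}
\dist(s,M)\le L\max_{k=1,2}\dist(s,S_k)\qquad\text{for all }s\in S_1\cup S_2 .
\end{equation}

\subsection{Performance guarantees}

\begin{thm}\label{thm:main}
Let $S_1$ and $S_2$ intersect at a positive angle, and let $C$ be large enough, depending only on $S_1$ and $S_2$. Suppose that
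\begin{equation}\label{param}
\tau\le r\eta/C,\qquad r\le\eps/C,\qquad \eps\le\eta/C,\qquad \eta\le1/C .
\end{equation}
Then the following hold with probability at least $1-Cn\exp(-nr^d\eta^2/C)$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:cov} returns exactly two groups, and Algorithm~\ref{alg:proj} returns at least two.
\item[(b)] If either algorithm puts two points from different clusters in the same group, then one of the two is within distance $Cr$ of both surfaces.
\item[(c)] If the intersection is clean, or more generally if \eqref{sep} holds, then that point is within distance $Cr$ of $S_1\cap S_2$.
\end{itemize}
\end{thm}

Parts (a) and (c) together are the conclusion of Theorem~1 of ALZ. Their assumption that $M$ has positive reach is not needed. Cleanness is automatic when $d=1$, since then $T_1(m)\cap T_2(m)=\{0\}$. It is also automatic when $d=D-1$, since then the surfaces are transversal and the implicit function theorem applies. In the other dimensions the condition in (c) cannot be weakened.

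\begin{prp}\label{prp:sharp}
Suppose that \eqref{sep} fails for every $L$. Then for every $C\ge1$ there are parameters satisfying \eqref{param}, and a noise $z_i$ that is a function of $s_i$, with the following property. With probability tending to one as $n\to\infty$, both algorithms group together two points from different clusters that are farther than $Cr$ from $M$. This situation occurs for two $2$-spheres in $\R^4$ that meet in a single point, with $\theta=\pi/2$.
\end{prp}

Thus, for each pair of surfaces allowed by the wording of ALZ, their conclusion is either proved by Theorem~\ref{thm:main} or refuted by Proposition~\ref{prp:sharp}.

\section{Discussion}
\label{sec:discussion}

The savings over the original proof occur in four places. First, ALZ pass from the sample to the flat model through a chain of total variation bounds and a matrix concentration inequality, and then treat noise separately. Lemma~\ref{lem:cov} does this in one step, with the scalar Bernstein inequality. Second, to show that mixed neighborhoods are removed, they combine a modulus of continuity for the covariance, a non-constancy argument, and a second flat approximation based at a point of $M$ (Lemmas~19 and~20 and Section~6.2.1). We use one inner product, computed in Lemma~\ref{lem:lean}. Third, they prove connectivity by cutting a surface along $M$ and building bridges between the pieces (Section~6.2.2). Lemma~\ref{lem:net} never cuts the surface. Fourth, for Algorithm~\ref{alg:proj} they locate the region where the estimated dimension exceeds $d$, using two-sided eigenvalue bounds, and apply the Davis--Kahan theorem outside it (Lemma~21 and Section~6.3). We do not need to know where that region is.

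The geometry of $M$ therefore enters only in part (c). Like ALZ, we prove nothing about the version of the method that uses spectral graph partitioning.

\section{Proofs}
\label{sec:proofs}

Balls $B(x,\rho)$ are closed, $\vol$ is $d$-dimensional volume, $\omega_d$ is the volume of the unit ball of $\R^d$, and $c:=1/(d+2)$. Let $\Pi_k(s)$ be the orthogonal projection onto $T_k(s)$. For symmetric matrices, $\langle X,Y\rangle:=\tr(XY)$.

Constants, including those in $O(\cdot)$, depend only on the pair $S_1,S_2\subset\R^D$ and never on $C$. The letter $a$ denotes a positive constant that may change from line to line. We write $o(b)$ for a quantity bounded in norm by $b$ times a function of $C$ that tends to zero as $C\to\infty$, uniformly in the parameters, the indices and the sample. Throughout the proof of Theorem~\ref{thm:main}, $C$ is large. Put $t:=\eta\,C^{-1/3}$. By \eqref{param},
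\[
\eta=o(1),\qquad t+\eps=o(\eta),\qquad r=o(\eps),\qquad r+\tau/r=o(t).
\]
We may assume that
\begin{equation}\label{nontrivial}
nr^dt^2\ge1,
\end{equation}
since otherwise the probability bound in the theorem is at most $1-C/e<0$.

\subsection{Preliminaries}

We use three classical facts. Weyl's inequality says that adding a symmetric matrix $E$ to a symmetric matrix moves each ordered eigenvalue by at most $\|E\|$. For orthogonal projections $P$ and $Q$,
\begin{equation}\label{PQ}
\|P-Q\|=\|(I-Q)P\|\ \text{ if the ranks are equal},\qquad \|P-Q\|=1\ \text{ otherwise}.
\end{equation}
For both facts see \citet{SS}. Bernstein's inequality \citep[Ch.~2]{BLM} implies that, for at most $n$ independent variables with $|Y_j|\le1$ and $\E Y_j^2\le v$,
\begin{equation}\label{bern}
\mathbb{P}\Big(\Big|\sum_j(Y_j-\E Y_j)\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2nv+2y}\Big).
\end{equation}

\subsubsection{Surfaces and tangent spaces}

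A compact $C^2$ submanifold is locally a graph over its tangent spaces, uniformly in the base point. That is, there is a constant $\rho_0>0$ such that, for each $p\in S_k$, a set of the form
\begin{equation}\label{graph}
\{p+v+g(v):v\in T_k(p),\ \|v\|\le\rho_0\}
\end{equation}
lies in $S_k$ and contains $S_k\cap B(p,\rho_0)$, where $g(v)\perp T_k(p)$, $g(v)=O(\|v\|^2)$ and $Dg(v)=O(\|v\|)$. In particular, $\vol(S_k\cap B(p,\rho))$ is of order $\rho^d$ for $\rho\le\rho_0$, and for $p,s\in S_k$,
\begin{equation}\label{flat}
\dist(s-p,T_k(p))=O(\|s-p\|^2),\qquad \|\Pi_k(s)-\Pi_k(p)\|=O(\|s-p\|).
\end{equation}
The tangent spaces differ at every point of $M$. By compactness, after decreasing $\rho_0$, there is a constant $\sigma\in(0,1]$ such that
\begin{equation}\label{sigma}
\|\Pi_1(s)-\Pi_2(q)\|\ge\sigma\qquad\text{for }s\in S_1,\ q\in S_2\text{ with }\|s-q\|\le\rho_0 .
\end{equation}

The first lemma says that one can always step away from the other surface.

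\begin{lem}\label{lem:escape}
For every $s\in S_k$ and every $\rho>0$ below some constant, there is $s'\in S_k\cap B(s,\rho)$ with $\dist(s',S_{3-k})\ge\sigma\rho/4$.
\end{lem}

\begin{proof}
Say $k=1$. If $\dist(s,S_2)>\rho$, take $s'=s$. Otherwise pick $q\in S_2\cap B(s,\rho)$. By \eqref{PQ} and \eqref{sigma}, there is a unit vector $v\in T_1(s)$ with $\dist(v,T_2(q))\ge\sigma$. The two points $s\pm\rho v/2$ differ by $\rho v$, so one of them is at distance at least $\sigma\rho/2$ from the plane $q+T_2(q)$. By \eqref{graph}, it is within $O(\rho^2)$ of some $s'\in S_1$, and $s'\in B(s,\rho)$. A point of $S_2$ nearest to $s'$ lies in $B(q,4\rho)$, so by \eqref{flat} it is within $O(\rho^2)$ of that plane. Hence $\dist(s',S_2)\ge\sigma\rho/2-O(\rho^2)\ge\sigma\rho/4$.
\end{proof}

By Lemma~\ref{lem:escape}, $M$ has no Lebesgue density point in $S_1$. So $\vol(M)=0$, and almost surely each index belongs to exactly one cluster. For $i\in I_k$, let $q_i$ be a point of $S_{3-k}$ nearest to $s_i$, and define
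\[
P_i=\Pi_k(s_i),\qquad P_i'=\Pi_{3-k}(q_i),\qquad w_i=(q_i-s_i)/r,\qquad \delta_i=\|w_i\| .
\]
Since $q_i$ is a nearest point, $P_i'w_i=0$. If $\|x_i-x_j\|\le\eps$, then $\|s_i-s_j\|\le2\eps$, and \eqref{flat} and \eqref{sigma} give
\begin{equation}\label{dichotomy}
\|P_i-P_j\|=o(\eta)\ \text{ if $i,j$ are in the same cluster},\qquad \|P_i-P_j\|\ge\sigma\ \text{ otherwise}.
\end{equation}

Call $i$ \emph{pure} if all its neighbors belong to its own cluster, and \emph{remote} if $\delta_i\ge3$. Because $2r+4\tau<3r$, a remote index and all its neighbors are pure.

\subsubsection{Sampling and connectivity}

\begin{lem}\label{lem:dense}
With probability at least $1-O(n)\exp(-anr^dt^2)$, for $k=1,2$, every point of $S_k$ is within $o(r)$ of some $s_j$ with $j\in I_k$.
\end{lem}

\begin{proof}
Let $\rho=rt^{2/d}=o(r)$. A maximal $\rho$-separated subset of $S_k$ has $O(\rho^{-d})$ points, which is $O(n)$ by \eqref{nontrivial}. For each such point $p$, the probability that $S_k\cap B(p,\rho)$ contains no $s_j$ is at most $\exp(-an\rho^d)$. If each of these sets contains some $s_j$, the claim holds with distance $2\rho$.
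\end{proof}

\begin{lem}\label{lem:net}
Let $\Lambda=17/\sigma$. On the event of Lemma~\ref{lem:dense}, every point of $S_k$ is within $\Lambda r$ of some $s_j$ with $j\in I_k$ remote. Moreover, any $J\subset I_k$ that contains all remote indices of $I_k$ is connected in the graph that joins $i$ and $j$ when $\|x_i-x_j\|\le\eps$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:escape} with $\rho=16r/\sigma$ gives a point at distance at least $4r$ from $S_{3-k}$. Applying Lemma~\ref{lem:dense} at that point proves the first claim. So the balls $B(s_j,\Lambda r)$, $j\in J$, cover $S_k$. Suppose $J$ splits into two nonempty parts with no edge between them. Since $2\Lambda r+2\tau\le\eps$, balls from different parts are disjoint. This contradicts the connectedness of $S_k$.
\end{proof}

\subsubsection{Covariances}

Write $A_i=\bC_i/r^2$. The next lemma compares $A_i$ with the covariance of a union of two flat discs.

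\begin{lem}\label{lem:cov}
With probability at least $1-O(n)\exp(-anr^dt^2)$,
\begin{align}
A_i&=cP_i+o(\eta)&&\text{for all pure }i,\label{pure}\\
A_i&=c\alpha_iP_i+c(1-\alpha_i)\lambda_iP_i'+\alpha_i(1-\alpha_i)w_iw_i^\top+o(1)&&\text{for all }i,\label{mixed}
\end{align}
where $\lambda_i:=(1-\delta_i^2)_+$ and $\alpha_i:=1/(1+\lambda_i^{d/2})\in[1/2,1]$.
\end{lem}

\begin{proof}
Fix $i$ and $k$, and condition on $s_i$. Let $p=s_i$ if $i\in I_k$ and $p=q_i$ otherwise. Put $w=(p-s_i)/r$, which is orthogonal to $T_k(p)$, and $H=w+T_k(p)$. Let $f$ be a monomial of degree at most two on $\R^D$, multiplied by the indicator of $B(0,1)$. With $V:=\vol(S_1\cup S_2)$, we claim that
\begin{equation}\label{moments}
\frac{V}{nr^d}\sum_{j\in I_k}f\Big(\frac{x_j-x_i}{r}\Big)=\int_Hf+
\begin{cases}O(t)&\text{if }i\in I_k,\\ O(\sqrt t)&\text{otherwise,}\end{cases}
\end{equation}
except with probability at most $4\exp(-anr^dt^2)$. If $\|w\|>2$, the sum and the integral both vanish, so assume $\|w\|\le2$.

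Let $U$ be the part of the graph \eqref{graph} with $\|v\|\le4r$. It contains $S_k\cap B(s_i,2r)$, so only indices with $s_j\in U$ contribute to the sum. For $s_j=p+v+g(v)\in U$, put $u_j=w+v/r\in H$. Then
\[
\Big\|\frac{x_j-x_i}{r}-u_j\Big\|\le\frac{\|g(v)\|+2\tau}{r}\le t .
\]
Let $f^-(u)$ and $f^+(u)$ be the infimum and supremum of $f$ over $B(u,t)$. These functions are bounded by $1$ in absolute value and vanish outside $B(0,2)$. For $j\ne i$, set $Y_j^\pm=f^\pm(u_j)$ if $s_j\in U$, and $Y_j^\pm=0$ otherwise. Apart from the term $j=i$, the sum in \eqref{moments} lies between $\sum_jY_j^-$ and $\sum_jY_j^+$.

The graph has area element $1+O(r^2)$, so $u_j$ has sub-probability density $(r^d/V)(1+O(r^2))$ on $H\cap B(w,4)$, a set that contains $H\cap B(0,2)$. Therefore
\[
\E Y_j^\pm=\frac{r^d}{V}\Big(\int_Hf^\pm+O(t)\Big),\qquad \E(Y_j^\pm)^2=O(r^d).
\]
Apply \eqref{bern} with $y=nr^dt$ to both sums. With the stated probability, the left side of \eqref{moments} lies between $\int_Hf^--O(t)$ and $\int_Hf^++O(t)$. Here the omission of $j=i$ costs $O(1/(nr^d))$, which is $O(t)$ by \eqref{nontrivial}.

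Now $f^-\le f\le f^+$, and $f^+-f^-=O(t)$ outside the shell $\{1-t\le\|u\|\le1+t\}$. The shell meets $H$ in a set of volume
\[
\omega_d\big((1+t)^2-\|w\|^2\big)_+^{d/2}-\omega_d\big((1-t)^2-\|w\|^2\big)_+^{d/2}.
\]
This is $O(t)$ when $w=0$, and it is always $O(\sqrt t)$ because $y\mapsto y_+^{d/2}$ is $\frac12$-H\"older on bounded sets. This proves \eqref{moments}. We take a union bound over the $O(n)$ choices of $i$, $k$ and $f$.

The covariance of a normalized measure is a Lipschitz function of the unnormalized moments of degree at most two, as long as these are bounded and the total mass is bounded below. For the cluster of $i$, the integrals in \eqref{moments} are the moments of a unit disc, which has mass $\omega_d$, mean $0$ and covariance $cP_i$. If $i$ is pure, only this cluster contributes to $A_i$, so $A_i=cP_i+O(t)$. This gives \eqref{pure}. For the other cluster, the integrals are the moments of a disc with mass $\omega_d\lambda_i^{d/2}$ (possibly zero), mean $w_i$ and covariance $c\lambda_iP_i'$. Adding \eqref{moments} over $k=1,2$ shows that $A_i$ is within $O(\sqrt t)$ of the covariance of the mixture of the two discs with weights $\alpha_i$ and $1-\alpha_i$. The law of total covariance gives \eqref{mixed}.
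\end{proof}

The number $N$ of neighbors is of order $nr^d\ge t^{-2}$, so it makes no difference whether $\bC_i$ is normalized by $N$ or $N-1$. From now on we work on the events of Lemmas~\ref{lem:dense} and~\ref{lem:cov}. They both hold except with probability
\[
O(n)\exp\big(-anr^d\eta^2C^{-2/3}\big)\le Cn\exp(-nr^d\eta^2/C),
\]
as the theorem requires.

The key lemma says that $A_i$ leans toward $P_i$ rather than $P_i'$.

\begin{lem}\label{lem:lean}
If $\delta_i\le3$, then $\langle A_i,P_i-P_i'\rangle\ge\frac14c\sigma^2\min(\delta_i^2,1)-o(1)$.
\end{lem}

\begin{proof}
Drop the index $i$. Since $P$ and $P'$ have the same rank,
\[
\langle P,P-P'\rangle=-\langle P',P-P'\rangle=\tfrac12\langle P-P',P-P'\rangle=:\Delta,
\]
and $\Delta\ge\sigma^2/2$ by \eqref{sigma}. Since $P'w=0$, we have $\langle ww^\top,P-P'\rangle=\|Pw\|^2\ge0$. So \eqref{mixed} and $\alpha\ge1/2$ give
\[
\langle A,P-P'\rangle\ge c\big(\alpha-(1-\alpha)\lambda\big)\Delta-o(1)\ge\tfrac12c(1-\lambda)\Delta-o(1).
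\]
Finally, $1-\lambda=\min(\delta^2,1)$.
\end{proof}

\subsubsection{Intersections}

\begin{lem}\label{lem:sep}
If $S_1$ and $S_2$ intersect cleanly and at a positive angle, then \eqref{sep} holds for some $L$.
\end{lem}

\begin{proof}
Say $s\in S_1$. Let $m\in M$ and $q\in S_2$ be nearest to $s$, and put $h=\|s-m\|$, so that $\|q-m\|\le2h$. Every $m'\in M$ satisfies $2(s-m)^\top(m'-m)\le\|m'-m\|^2$. Hence $(s-m)^\top u\le0$ for every $u$ tangent to $M$ at $m$. By cleanness, $s-m$ is orthogonal to $T_1(m)\cap T_2(m)$, and so is $v:=\Pi_1(m)(s-m)$. Thus $v$ lies in the span of the principal vectors of $T_1(m)$ with nonzero principal angle, and $\dist(v,T_2(m))\ge\|v\|\sin\theta$. By \eqref{flat}, $v=s-m+O(h^2)$ and $\dist(q-m,T_2(m))=O(h^2)$. Therefore
\[
h\sin\theta\le\|s-q\|+O(h^2).
\]
This gives \eqref{sep} when $h$ is below some constant $h_0>0$. On the compact set where $h\ge h_0$, the function $\dist(s,S_2)$ is bounded away from zero and $h$ is bounded, so \eqref{sep} holds there too.
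\end{proof}

\subsection{Performance guarantees for Algorithm~\ref{alg:cov}}
\label{sec:proof-cov}

By \eqref{dichotomy} and \eqref{pure}, two pure indices with $\|x_i-x_j\|\le\eps$ are joined if and only if they belong to the same cluster. In particular, a remote index is joined to all its neighbors, so it survives.

\subsubsection{Every survivor is pure}

Suppose that $i\in I_1$, say, has a neighbor $j\in I_2$. Lemma~\ref{lem:escape} with $\rho=r/2$, followed by Lemma~\ref{lem:dense}, gives $\ell\in I_1$ with
\[
\|s_\ell-s_i\|\le r/2+o(r),\qquad \delta_\ell\ge\sigma/8-o(1).
\]
So $\ell$ is also a neighbor of $i$, and $\|s_\ell-s_j\|\le2r$. It follows that $\delta_\ell,\delta_j\le2$, and that the points $s_\ell,q_j\in S_1$ and $s_j,q_\ell\in S_2$ are all within $O(r)$ of one another. Put $G=P_\ell-P_\ell'$. By \eqref{flat}, $P_j-P_j'=-G+O(r)$. Since $\|A_j\|=O(1)$, Lemma~\ref{lem:lean} applied to $\ell$ and to $j$ gives
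\[
\langle A_\ell,G\rangle\ge c\sigma^4/256-o(1),\qquad \langle A_j,G\rangle\le o(1).
\]
As $G$ is a difference of two projections of rank $d$,
\[
\|A_\ell-A_j\|\ge\frac{\langle A_\ell-A_j,G\rangle}{2d}\ge\frac{c\sigma^4}{512\,d}-o(1)>2\eta .
\]
So $A_i$ is farther than $\eta$ from $A_\ell$ or from $A_j$, and $i$ is removed.

\subsubsection{Each cluster gives one group}

Survivors are pure, so no edge joins survivors from different clusters. The survivors in $I_k$ include all its remote indices, so they form a nonempty connected set by Lemma~\ref{lem:net}. Hence there are exactly two groups, one for each cluster.

If two points from different clusters share a group, then one of them, say $i\in I_k$, was removed and attached to a survivor $j\in I_{3-k}$. By Lemma~\ref{lem:net}, the survivor nearest to $x_i$ is within distance $\Lambda r+2\tau$. So $\|s_i-s_j\|\le\Lambda r+4\tau$, and $\delta_i\le\Lambda+1$.

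\subsection{Performance guarantees for Algorithm~\ref{alg:proj}}
\label{sec:proof-proj}

Let $R_i=I-Q_i$. The three main terms of \eqref{mixed} are positive semidefinite and $\alpha_i\ge1/2$, so $\frac c2P_i\preceq A_i+o(1)I$. By the definition of $Q_i$,
\[
\tfrac c2\|R_iP_i\|^2=\tfrac c2\|R_iP_iR_i\|\le\|R_iA_iR_i\|+o(1)\le\sqrt\eta\,\|A_i\|+o(1)=o(1).
\]
By \eqref{PQ}, $\|Q_i-P_i\|=o(1)$ whenever $Q_i$ has rank $d$.

Suppose that $Q_i$ has rank $d$ and that $j$ is joined to $i$. Since $\|Q_i-Q_j\|\le\eta<1$, the projection $Q_j$ also has rank $d$. Then $\|P_i-P_j\|=o(1)$, and \eqref{dichotomy} puts $j$ in the cluster of $i$. By induction along paths, the whole group of $i$ lies in the cluster of $i$.

If $i$ is pure, then by \eqref{pure} and Weyl's inequality, $A_i$ has $d$ eigenvalues equal to $c+o(\eta)$ and the others are $o(\eta)$. So $Q_i$ has rank $d$. A group containing a pure index therefore lies within one cluster. Both clusters contain pure indices by Lemma~\ref{lem:net}, so there are at least two groups. A group that meets both clusters contains no pure index, so all its members have $\delta_i<3$.

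Although the theorem does not require it, the pure indices of each cluster also lie in a single group. Indeed, for pure $i$ we have $c\|Q_i-P_i\|=c\|R_iP_i\|\le\|R_iA_i\|+o(\eta)=o(\eta)$, so \eqref{dichotomy} and Lemma~\ref{lem:net} apply.

\subsection{Distance to the intersection}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Sections~\ref{sec:proof-cov} and~\ref{sec:proof-proj} prove (a). They also show that, if two points from different clusters share a group, one of them has $\delta_i\le\Lambda+1$. For that point, $x_i$ is within $(\Lambda+1)r+\tau$ of both surfaces. Under \eqref{sep}, which holds for clean intersections by Lemma~\ref{lem:sep}, it is within $L(\Lambda+1)r+\tau$ of $M$. Both bounds are at most $Cr$, because $\Lambda$ and $L$ do not depend on $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:sharp}]
Given a large $L$, choose $p\in S_1\cup S_2$ such that $\dist(p,M)>Lb$, where $b:=\max_k\dist(p,S_k)$. Then $0<b<\diam(S_1\cup S_2)/L$. Set
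\[
\eta=1/C,\qquad \eps=1/C^2,\qquad \tau=2b,\qquad r=C^2\tau .
\]
If $L$ is large enough in terms of $C$, then \eqref{param} holds and $\dist(p,M)>Cr+\tau$. Let $x_i=p$ when $\|s_i-p\|\le\tau$, and $x_i=s_i$ otherwise. The ball $B(p,\tau)$ meets each surface in a set of positive volume. So, with probability tending to one, both clusters have a data point at $p$. Both algorithms put coincident data points in the same group.

For the example, let $S_1$ be the unit sphere centered at $e_1$ in $\spn(e_1,e_2,e_3)$, and let $S_2$ be the unit sphere centered at $-e_1$ in $\spn(e_1,e_2,e_4)$. The sign of the first coordinate shows that $M=\{0\}$, a set of infinite reach. The tangent planes there are $\spn(e_2,e_3)$ and $\spn(e_2,e_4)$, whose only nonzero principal angle is $\pi/2$. For small $h>0$, the points
\[
p_\pm=\big(\pm h^2/2,\ \sqrt{h^2-h^4/4},\ 0,\ 0\big)
\]
lie on $S_1$ and $S_2$ respectively. They are at distance $h$ from $M$ and at distance $h^2$ from each other, so \eqref{sep} fails for every $L$.
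\end{proof}

For these spheres, the literal statement about Algorithm~\ref{alg:proj} fails even without noise. Fix $C>4$, $\eta=1/C$, $\eps=1/C^2$ and $\tau=0$. Put $h=2Cr$, and let $r\to0$ with $n$ growing fast enough. The matrices $A_i$ do not depend on $\eps$ or $\eta$, so we may apply Lemmas~\ref{lem:dense} and~\ref{lem:cov} with $(r^{-1/3},r^{1/3},r^{2/3})$ in place of $(C,\eta,\eps)$. With probability tending to one, there are $i\in I_1$ and $j\in I_2$ whose points lie within $o(r)$ of $p_+$ and $p_-$, and hence farther than $Cr$ from $M$. They have $\delta_i,\delta_j\to0$, so by \eqref{mixed} both $A_i$ and $A_j$ tend to $\diag(0,\frac14,\frac18,\frac18)$. Since $0<\sqrt\eta<1/2$, both $Q_i$ and $Q_j$ tend to $\diag(0,1,1,1)$, and $i$ and $j$ are eventually joined.

\end{document}
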